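# Sharp Iterative Complexity of the Linearized Generalized ADMM and the Calibration of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-block linearized generalized alternating direction method of multipliers (L-GADMM) when all blocks, or all but the last, are strongly convex. We bound its nonergodic complexity from above and below by the growth of the dual function. Under quadratic growth, the method attains the square root of the dual condition number with constant parameters and no restarts. We then determine its complexity for the calibration of correlation matrices. For every $n\times n$ input with unit diagonal and entries in $[-1,1]$, it finds the nearest correlation matrix to accuracy $\varepsilon$ in $\mathcal O(\sqrt n\log(n/\varepsilon))$ iterations, and no constant parameters improve the factor $\sqrt n$. For Higham's projection method the sharp factor is $n$. When the entries on a graph are prescribed, convergence is linear on all strictly feasible instances if and only if the graph is chordal.

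## 1. Introduction

Consider the separable convex program

$$\min\Big\{\vartheta(x)=\sum_{i=1}^m\vartheta_i(x_i)\ \Big|\ Ax=\sum_{i=1}^mA_ix_i=b\Big\},\tag{1}$$

where $A\ne0$ and each $\vartheta_i$ is closed, proper and convex. Set constraints are included in $\vartheta_i$. Eckstein and Bertsekas [2] introduced a relaxation factor $\gamma$ into the two-block ADMM, and Fang et al. [3] added proximal terms. He, Zhang and Li [1] treated $m$ blocks by updating $x_I=(x_1,\dots,x_{m-1})$ in parallel. With $A_I=(A_1,\dots,A_{m-1})$ and $\rho>0$, their L-GADMM is

$$\left\{\begin{aligned}
x_j^{k+1}&=\arg\min\ \vartheta_j(x_j)+\tfrac\rho2\big\|A_jx_j+\textstyle\sum_{i\ne j}A_ix_i^k-b-y^k/\rho\big\|^2+\tfrac12\|x_j-x_j^k\|_{P_j}^2\quad(j<m),\\
h^k&=\gamma A_Ix_I^{k+1}+(1-\gamma)(b-A_mx_m^k),\\
x_m^{k+1}&=\arg\min\ \vartheta_m(x_m)+\tfrac\rho2\|h^k+A_mx_m-b-y^k/\rho\|^2+\tfrac12\|x_m-x_m^k\|_{P_m}^2,\\
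y^{k+1}&=y^k-\rho(h^k+A_mx_m^{k+1}-b).
\end{aligned}\right.\tag{2}$$

They obtained $\mathcal O(1/t)$ rates and tested the method on the calibration of correlation matrices. It reached a tolerance of $10^{-6}$ in a few hundred iterations, and this number grew slowly with the dimension. An $\mathcal O(1/t)$ bound does not predict such behaviour. We therefore ask for the true complexity of (2) on strongly convex problems, and in particular on

$$\min\Big\{\tfrac12\|X-C\|_F^2\ \Big|\ X\succeq0,\ X\in\mathcal B\Big\},\qquad \mathcal B=\{X=X^\top: X_{ii}=1,\ X_{ij}=b_{ij}\ (ij\in\Gamma)\},\tag{3}$$

where $C$ is symmetric and $\Gamma$ is a graph on $\{1,\dots,n\}$.

If $\Gamma$ has no edges, (3) is the nearest correlation matrix problem. Higham [4] solved it by Dykstra's alternating projections, which Malick [5] identified with a dual gradient method. Qi and Sun [6] proved the nonsingularity that underlies their Newton method, and Qi [7] related constraint nondegeneracy to chordal graphs. The ADMM converges linearly under calmness of the optimality system [8], and locally linearly on semidefinite programs under strict complementarity [9, 10]. These rates depend on error-bound constants of the instance. To our knowledge, no global bound polynomial in $n$ and $\log(1/\varepsilon)$ was known for the ADMM or Higham's method on (3).

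For general problems, a square-root dependence on the condition number is known when one function is both smooth and strongly convex [11], or when the Lagrangian is strongly convex-concave [12]. Neither holds for (3). Under growth conditions alone, accelerated rates have been obtained by restarting [13, 14, 15], and an analysis by metric subregularity loses the square root [14, Section 5].

**Our contribution:**

- We bound the time that (2) needs to reduce its error by a fixed factor, from both sides, in terms of the growth of the dual function. Splitting and linearization contribute only an additive term. This gives the square-root rate without restarts (Theorem 3.1 and Corollary 3.1).
- For the nearest correlation matrix, the worst-case number of iterations per digit is $\Theta(\sqrt n)$ for the best constant parameters and $\Theta(n)$ for Higham's method (Theorems 4.1 and 4.2). The upper bounds are global and need no strict complementarity.
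- For chordal $\Gamma$ we give a polynomial bound. For every other graph we construct a strictly feasible instance with sublinear convergence. We also show that the exponent in $\mathcal O(1/t)$ cannot be improved on the class (3) (Theorems 5.1–5.3).

Section 2 collects the basic identities, and Section 3 treats (1). Sections 4 and 5 treat (3) without and with prescribed entries. Section 6 concludes.

## 2. Preliminaries

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. A symmetric matrix is decomposed as $M=M_+-M_-$, with $M_\pm\succeq0$ and $M_+M_-=0$.

Let $G$ have diagonal blocks $P_j$ and off-diagonal blocks $-\rho A_i^\top A_j$ for $i,j<m$. Throughout, we assume that (1) has a saddle point, that $G\succeq0$ and $P_m\succeq0$, and that one of the following holds with $\mu>0$.

**(A)** All $\vartheta_i$ are $\mu$-strongly convex and $\gamma\in(0,2]$.

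**(B)** $\vartheta_1,\dots,\vartheta_{m-1}$ are $\mu$-strongly convex, $P_m=0$, $A_m$ has full column rank, and $\gamma\in(0,2)$.

Then (2) is well defined, and the set of saddle points is $\mathcal W^*=\{x^*\}\times\mathcal Y^*$. The multiplier need not be unique. The dual gap is the convex function

$$\varphi(y)=\vartheta(x^*)-\inf_x\{\vartheta(x)-y^\top(Ax-b)\}\ge0 .$$

Put $\sigma=\gamma\rho$. For $w=(x,y)$, let $v(w)=y+(1-\gamma)\rho A_mx_m$ and

$$\|w\|_H^2=\|x_I\|_G^2+\|x_m\|_{P_m}^2+(2-\gamma)\rho\|A_mx_m\|^2+\sigma^{-1}\|v(w)\|^2 .$$

This is the seminorm of [1] after completing a square. We measure the error by $d(w)=\sqrt\sigma\operatorname{dist}_H(w,\mathcal W^*)$, so that $d(x^*,y)=\operatorname{dist}(y,\mathcal Y^*)$. Finally, set

$$K_I=G+\tfrac\rho\gamma A_I^\top A_I,\qquad K'=\operatorname{diag}(K_I,P_m),\qquad K=\operatorname{diag}\big(K_I,\ P_m+\tfrac\rho\gamma A_m^\top A_m\big),$$

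$$\tau=\frac{\|K\|_2}{\mu}\ \text{ in case (A)},\qquad \tau=\frac{3\|K_I\|_2}{\mu}+\frac4{\gamma(2-\gamma)}\ \text{ in case (B)}.$$

Note that $\|(x,0)\|_H\le\|x\|_K$, and that $\vartheta$ is $\tau^{-1}$-strongly convex with respect to $\|\cdot\|_{K'}$.

The first lemma is a form of [1, Lemmas 3.1 and 3.2]. Let $\bar y^{k-1}=y^{k-1}-\rho(A_Ix_I^k+A_mx_m^{k-1}-b)$. The optimality conditions of (2) say that, for $k\ge1$,

$$g^k:=\big(A_I^\top\bar y^{k-1}+G(x_I^{k-1}-x_I^k),\ \ A_m^\top y^k+P_m(x_m^{k-1}-x_m^k)\big)\in\partial\vartheta(x^k).$$

**Lemma 2.1** For every $w=(x,y)$ with $Ax=b$,

$$\|w^{k-1}-w\|_H^2-\|w^k-w\|_H^2=2\langle g^k-A^\top y,\,x^k-x\rangle+N_k,\tag{4}$$

where $N_k=\|x_I^k-x_I^{k-1}\|_G^2+\|x_m^k-x_m^{k-1}\|_{P_m}^2+(2-\gamma)\rho\|A_Ix_I^k+A_mx_m^{k-1}-b\|^2\ge0$.

*Proof.* We use only the formula for $g^k$ and the multiplier update. By translation, take $w=0$ and $b=0$. Write $p=A_Ix_I^k$, $q=A_mx_m^k$, $q'=A_mx_m^{k-1}$ and $v^k=v(w^k)$. The multiplier update is

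$$v^{k-1}-v^k=\sigma(Ax^k-b)=\sigma(p+q).\tag{5}$$

Also $\bar y^{k-1}=v^{k-1}-\rho p-(2-\gamma)\rho q'$ and $y^k=v^k-(1-\gamma)\rho q$. Hence

$$2\langle\bar y^{k-1},p\rangle+2\langle y^k,q\rangle=\frac{\|v^{k-1}\|^2-\|v^k\|^2}{\sigma}+(2-\gamma)\rho\big(\|q'\|^2-\|q\|^2-\|p+q'\|^2\big).$$

Applying $2\langle a'-a,a\rangle=\|a'\|^2-\|a\|^2-\|a'-a\|^2$ to the terms with $G$ and $P_m$ gives (4). $\square$

For $w^*=(x^*,y^*)\in\mathcal W^*$, put $E_k=\|w^k-w^*\|_H^2$ and $D_k=\langle g^k-A^\top y^*,x^k-x^*\rangle$. Then

$$E_{k-1}-E_k=2D_k+N_k,\qquad D_k\ge\begin{cases}\mu\|x^k-x^*\|^2&\text{in case (A)},\\ \mu\|x_I^k-x_I^*\|^2&\text{in case (B)}.\end{cases}\tag{6}$$

In particular, $E_k$ and $d(w^k)$ are nonincreasing. For arbitrary $y$, the subgradient inequality gives

$$\langle g^k-A^\top y,x^k-x^*\rangle\ge\vartheta(x^k)-\vartheta(x^*)-y^\top(Ax^k-b)\ge-\varphi(y).\tag{7}$$

**Lemma 2.2** There is a linear map $J$ such that $g^k=A^\top y^k+J(w^{k-1}-w^k)$ and $|\langle Jw,x'\rangle|\le\|w\|_H\|x'\|_{K'}$ for all $w$ and $x'$.

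*Proof.* Let $z(w)=\frac{\gamma-1}\gamma v(w)-(2-\gamma)\rho A_mx_m$. By (5), $\bar y^{k-1}-y^k=z(w^{k-1}-w^k)$. So we may take $Jw=(Gx_I+A_I^\top z(w),\,P_mx_m)$. Since $(\gamma-1)^2/\gamma+2-\gamma=1/\gamma$, the Cauchy–Schwarz inequality gives

$$\|z(w)\|^2\le\tfrac\rho\gamma\big(\sigma^{-1}\|v(w)\|^2+(2-\gamma)\rho\|A_mx_m\|^2\big).$$

A second application of it proves the bound on $J$. $\square$

## 3. The nonergodic complexity of the L-GADMM scheme

Restarted methods [14, 15] periodically replace the iterate by an average. The next lemma shows that this is unnecessary here: whenever (2) makes little progress, its last iterate is already close to the average. The proof rests on inequality (11), a property of subdifferentials that goes back to Brézis and Haraux [16].

**Lemma 3.1** Fix $w^*\in\mathcal W^*$ and $t\ge1$. Let $\delta=E_0-E_{t+1}$ and $\hat y=\frac1t\sum_{k=1}^ty^k$. Then

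$$\|w^t-(x^*,\hat y)\|_H^2\le2\delta+\frac{3\tau E_0}t,\tag{8}$$

$$\varphi(\hat y)\le\frac\delta{2t}+\frac{4\tau E_0}{t^2}.\tag{9}$$

*Proof.* Translate the variables and subtract an affine function from $\vartheta$, so that $w^*=0$, $b=0$ and $\vartheta\ge\vartheta(0)=0$. The conjugate $\vartheta^*$ is then nonnegative, $\varphi(y)=\vartheta^*(A^\top y)$, and $D_k=\vartheta(x^k)+\vartheta^*(g^k)$. By (6), $\sum_{k=1}^{t+1}(2D_k+N_k)=\delta$. We first claim that

$$\sum_{k=1}^t\|x^k\|_K^2\le\tau\delta/2.\tag{10}$$

In case (A) this is immediate from (6). In case (B) it follows from (6) and

$$\|x^k\|_K^2\le\|x_I^k\|_{K_I}^2+2\|x_I^{k+1}\|_{K_I}^2+\frac{2N_{k+1}}{\gamma(2-\gamma)}.$$

By the Fenchel–Young inequality,

$$\sum_{1\le k<j\le t}\langle g^k,x^j\rangle\le\sum_{1\le k<j\le t}\big(\vartheta^*(g^k)+\vartheta(x^j)\big)\le t\sum_{k=1}^tD_k\le\frac{t\delta}2.\tag{11}$$

Put $Y_k=(0,y^k)$. By Lemma 2.2 and (5), the left side of (11) telescopes to

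$$\sum_{k=1}^t\langle Y_k,w^k-w^t\rangle_H+\sum_{j=1}^t\langle J(w^0-w^{j-1}),x^j\rangle .$$

By Lemma 2.2 and (10), the second sum has absolute value at most $2\sqrt{E_0}\sqrt{t\tau\delta/2}\le t\delta/2+\tau E_0$. The first sum is therefore at most $t\delta+\tau E_0$. Moreover,

$$\|w^t-Y_k\|_H^2=\|w^k-Y_k\|_H^2+E_t-E_k+2\langle Y_k,w^k-w^t\rangle_H\le\|x^k\|_K^2+2\langle Y_k,w^k-w^t\rangle_H .$$

Average over $k$ and use convexity, (10) and $\delta\le E_0$. This gives (8).

For every $x$, strong convexity at $x^k$ and at $0$ yields

$$\langle g^k,x\rangle-\vartheta(x)\le D_k-\frac{\|x^k\|_{K'}^2+\|x-x^k\|_{K'}^2}{2\tau}\le D_k-\frac{\|x\|_{K'}^2}{4\tau}.$$

Since $A^\top\hat y=\frac1t\sum_kg^k-\frac1tJ(w^0-w^t)$, we obtain

$$\langle A^\top\hat y,x\rangle-\vartheta(x)\le\frac\delta{2t}+\frac{2\sqrt{E_0}}t\|x\|_{K'}-\frac{\|x\|_{K'}^2}{4\tau}.$$

Maximizing over $x$ proves (9). $\square$

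For a convex set $\mathcal Y$, define the growth function

$$\psi_{\mathcal Y}(r)=\inf\{\varphi(y):y\in\mathcal Y,\ \operatorname{dist}(y,\mathcal Y^*)\ge r\},$$

and write $\psi$ when $\mathcal Y$ is the whole space. Let $T(r)$ be the least $t$ such that $d(w^t)^2\le\frac78r^2$ for every starting point with $d(w^0)\le r$.

**Theorem 3.1** Let $r>0$.

(I) Suppose that $\mathcal Y$ contains all $y^k$ with $k\ge1$, and that $d(w^0)\le r$. Then $d(w^{t+1})^2\le\frac78r^2$ for every integer

$$t\ge\max\Big\{64\tau,\ \frac{r^2}{8\sigma\psi_{\mathcal Y}(r/3)}\Big\}.$$

(II) On every instance,

$$\frac{r^2}{512\,\sigma\,\psi(r)}\ \le\ T(r)\ \le\ \frac{r^2}{8\,\sigma\,\psi(r/3)}+64\tau+2 .$$

*Proof.* (I) Choose $w^*$ nearest to $w^0$, so that $E_0\le r^2/\sigma$. If the assertion fails, then $\delta<r^2/(8\sigma)$. By (9), $\varphi(\hat y)<r^2/(8\sigma t)\le\psi_{\mathcal Y}(r/3)$. Since $\hat y\in\mathcal Y$, this forces $\operatorname{dist}(\hat y,\mathcal Y^*)<r/3$. By (8),

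$$d(w^{t+1})\le d(w^t)\le r\sqrt{\tfrac14+\tfrac3{64}}+\tfrac r3<r\sqrt{\tfrac78},$$

which is a contradiction.

(II) The upper bound follows from (I). By convexity, the infimum defining $\psi(r)$ may be taken over $\operatorname{dist}(y,\mathcal Y^*)=r$. Start from $w^0=(x^*,y)$ for such a $y$. By (4) and (7),

$$\|w^t-w^0\|_H^2\le2t\varphi(y).\tag{12}$$

Hence $d(w^t)\ge r-\sqrt{2\sigma t\varphi(y)}$. The lower bound follows because $1-\sqrt{7/8}>1/16$. $\square$

**Corollary 3.1** Suppose that $\operatorname{dist}(y,\mathcal Y^*)^2\le\chi\varphi(y)$ on a convex set containing all $y^k$. Then $d(w^k)^2$ is reduced by the factor $7/8$ at least once every $64\tau+9\chi/(8\sigma)+2$ iterations.

In particular, in case (A) take $\gamma\in[1,2]$, $\rho=\sqrt{\chi\mu}/\|A\|_2$ and the full linearization $P_j=\rho(\|A\|_2^2I-A_j^\top A_j)$. Then $d(w^k)\le\varepsilon\, d(w^0)$ after

$$\mathcal O\Big(\big(1+\sqrt{\chi\|A\|_2^2/\mu}\big)\log\frac2\varepsilon\Big)$$

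iterations, for $0<\varepsilon<1$ and with an absolute constant.

*Proof.* Apply Theorem 3.1(I) repeatedly with $\psi_{\mathcal Y}(r)\ge r^2/\chi$. For the stated $P_j$ we have $G=\rho(\|A\|_2^2I-A_I^\top A_I)\succeq0$ and $\tau\le\rho\|A\|_2^2/\mu$. $\square$

In case (A), $\nabla\varphi$ has Lipschitz constant $\|A\|_2^2/\mu$. The corollary thus gives (2) the rate of the restarted accelerated gradient method [13] on the dual problem.

## 4. The worst-case complexity for the nearest correlation matrix

From now on we assume that $\mathcal B$ contains a positive definite matrix, so that saddle points exist. As in [1], each block receives a copy of the objective:

$$\min\big\{\tfrac12\|X-C\|^2+\tfrac12\|Z-C\|^2\ \big|\ X-Z=0,\ X\succeq0,\ Z\in\mathcal B\big\}.$$

With $P_1=P_2=0$, scheme (2) needs one eigendecomposition per iteration:

$$\left\{\begin{aligned}
X^{k+1}&=(C+y^k+\rho Z^k)_+/(1+\rho),& h^k&=\gamma X^{k+1}+(1-\gamma)Z^k,\\
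Z^{k+1}&=\operatorname{Proj}_{\mathcal B}\big((C-y^k+\rho h^k)/(1+\rho)\big),& y^{k+1}&=y^k-\rho(h^k-Z^{k+1}).
\end{aligned}\right.\tag{13}$$

Case (A) holds with $\mu=1$ and $\tau=\rho/\gamma$, and

$$\sigma\|w\|_H^2=\tfrac\gamma2\|y+\rho Z\|^2+\big(1-\tfrac\gamma2\big)\|y-\rho Z\|^2 .\tag{14}$$

Let $X^*$ solve (3), and put $\varepsilon_k^2=\|X^k-X^*\|^2+\|Z^k-X^*\|^2$. By (6), $2\varepsilon_k^2\le E_{k-1}-E_k$.

Let $\mathbb S_\Gamma$ be the space of symmetric matrices supported on the diagonal and the edges of $\Gamma$. For $k\ge1$, the two components of $g^k$ are

$$y^{k-1}-\rho(X^k-Z^{k-1})=X^k-C-S^k,\qquad -y^k=Z^k-C+\Lambda^k,\tag{15}$$

where $S^k=(C+y^{k-1}+\rho Z^{k-1})_-$ satisfies $S^kX^k=0$, and $\Lambda^k\in\mathbb S_\Gamma$.

For an arbitrary symmetric $y$, put

$$X=(C+y)_+,\quad S=(C+y)_-,\quad Z=\operatorname{Proj}_{\mathcal B}(C-y),\quad\Lambda=C-y-Z\in\mathbb S_\Gamma .$$

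The pair $(X,Z)$ minimizes the Lagrangian at $y$, and expanding the squares gives

$$\varphi(y)=\tfrac12\|X-X^*\|^2+\tfrac12\|Z-X^*\|^2+\langle S,X^*\rangle.\tag{16}$$

At $y^*\in\mathcal Y^*$ we have $X=Z=X^*$, $S^*=2X^*-2C+\Lambda^*$ and $S^*X^*=0$. Write $V=(X^*)^{1/2}$.

**Lemma 4.1** Suppose that $\|\Omega\|^2\le\beta\|\Omega V\|^2$ for all $\Omega\in\mathbb S_\Gamma$. Then every $y$ satisfies

$$\|y-y^*\|^2\le\big(2+\beta(a+16\|X^*\|_2)\big)\varphi(y),\qquad\text{where } a=\|S^*+\Lambda-\Lambda^*\|_2 .$$

*Proof.* Put $\Delta=X+Z-2X^*$. Then $S=(S^*+\Lambda-\Lambda^*)+\Delta$, and (16) gives $\frac14\|\Delta\|^2+\langle S,X^*\rangle\le\varphi(y)$.

Split $S=S'+S''$ with $S''=(S-aI)_+$, so that $(S')^2\preceq aS$. Since $S-aI-\Delta\preceq0$ and $M\mapsto M_+$ is nonexpansive, $\|S''\|\le\|\Delta\|$. Using $S^*V=0$, we get

$$\|(\Lambda-\Lambda^*)V\|=\|(S'+S''-\Delta)V\|\le\sqrt{a\langle S,X^*\rangle}+2\sqrt{\|X^*\|_2}\,\|\Delta\|\le\sqrt{(a+16\|X^*\|_2)\,\varphi(y)} .$$

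Finally, $y^*-y=(Z-X^*)+(\Lambda-\Lambda^*)$ is an orthogonal sum, and $\|Z-X^*\|^2\le2\varphi(y)$. $\square$

### 4.1 An upper bound

For the rest of Section 4, $\Gamma$ has no edges. Since $X^*_{ii}=1$, Lemma 4.1 holds with $\beta=1$. The diagonal of $C$ does not affect $X^*$, so we take $C_{ii}=1$. Let $e_i$ be the unit vectors, and fix

$$\kappa\ge\max\big\{\|C\|_2,\ \max_i\|Ce_i\|^2\big\}\ge1 .$$

If $|C_{ij}|\le1$, one may take $\kappa=n$, or the largest absolute row sum of $C$. Call a starting point *admissible* if, for all $i$,

$$Z^0_{ii}=1,\qquad y^0_{ii}\le0,\qquad\|Z^0e_i\|\le2\sqrt\kappa,\qquad\|y^0e_i\|\le4\kappa .$$

The usual choices $(Z^0,y^0)=(C,0)$ and $(I,0)$ are admissible.

*Remark 4.1* Let $\gamma=2$, $\rho=1$ and $(Z^0,y^0)=(C,0)$. By (15), scheme (13) becomes $X^{k+1}=(R^k)_+$ and $R^{k+1}=R^k+I-\operatorname{Diag}(X^{k+1})$, where $R^k=C-\Lambda^k/2$ and $R^0=C$. This is Higham's method [4].

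The growth in Lemma 4.1 is quadratic only while $a$ stays bounded. The monotonicity of $E_k$ alone would bound $a$ with a loss of $\sqrt n$. We avoid this loss by applying (4) to each column separately.

**Lemma 4.2** Let $\gamma\in[1,2]$ and $1\le\rho\le\sqrt\kappa$, and let the starting point be admissible. Then $|y^k_{ii}|\le8\kappa$ for all $i$ and $k$.

*Proof.* By (13),

$$y_{ii}^{k+1}=y_{ii}^k-\sigma(X_{ii}^{k+1}-1),\qquad X_{ii}^{k+1}\ge\max\{0,\ 1+y_{ii}^k/(1+\rho)\}.$$

So $y_{ii}^k$ cannot increase when it is nonnegative, and it never increases by more than $\sigma$. Hence $y_{ii}^k\le\sigma\le2\kappa$. By (15), $\Lambda_{ii}^k=-y_{ii}^k\ge-2\kappa$.

Fix $i$, and let $U_k$ be the right side of (14) evaluated at the columns $y^ke_i$ and $Z^ke_i$. Then

$$|y^k_{ii}+(\gamma-1)\rho|\le\sqrt{U_k}\le\|y^ke_i\|+\rho\|Z^ke_i\|,\qquad\sqrt{U_0}\le6\kappa.$$

The relations used to prove (4) act entrywise here, so (4) with $w=0$ holds for each column. By (15), $(S^kX^k)_{ii}=0$ and $Z^k_{ii}=1$, it gives

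$$\begin{aligned}\frac{U_{k-1}-U_k}{2\sigma}&\ge\langle(X^k-C)e_i,X^ke_i\rangle+\langle(Z^k-C)e_i,Z^ke_i\rangle+\Lambda_{ii}^k\\&\ge\|(Z^k-\tfrac12C)e_i\|^2+\Lambda^k_{ii}-\tfrac\kappa2 .\end{aligned}$$

Suppose that $U_k>U_{k-1}$. Then $|\Lambda_{ii}^k|\le2\kappa$ and $\|(Z^k-\frac12C)e_i\|^2\le\frac52\kappa$. Thus $\|Z^ke_i\|$ and $\|(C-Z^k)e_i\|$ are at most $2.1\sqrt\kappa$. Since $y^k=C-Z^k-\Lambda^k$, we get $\sqrt{U_k}\le7\kappa$.

By induction, $\sqrt{U_k}\le7\kappa$ for all $k$, and the assertion follows. $\square$

**Theorem 4.1** Under the assumptions of Lemma 4.2, for all $k\ge0$,

$$\varepsilon_{k+1}\le8\kappa\sqrt n\,\exp\Big(-\frac{\gamma\rho\,k}{1100\,\kappa}\Big).$$

In particular, if $|C_{ij}|\le1$, then (13) with $\rho=\sqrt n$ reaches accuracy $\varepsilon$ in $\mathcal O(\sqrt n\log(n/\varepsilon))$ iterations. Higham's method does so in $\mathcal O(n\log(n/\varepsilon))$ iterations.

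*Proof.* We first bound the solution. Since $\Lambda^*_{ii}=S^*_{ii}\ge0$, we have $2X^*-S^*=2C-\Lambda^*\preceq2C$. As $S^*X^*=0$, this gives $\|X^*\|_2\le\kappa$, and hence $\|X^*e_i\|^2\le\kappa$. From $(S^*X^*)_{ii}=0$ we get $\Lambda^*_{ii}=2\langle(C-X^*)e_i,X^*e_i\rangle\le\kappa/2$. Therefore $\|y^*e_i\|\le\frac52\kappa$, and

$$d(w^0)\le\|y^0-y^*\|+\rho\|Z^0-X^*\|\le10\kappa\sqrt n .$$

By Lemma 4.2, all multipliers lie in $\mathcal Y=\{y:|y_{ii}|\le8\kappa\text{ for all }i\}$. On this set $\Lambda_{ii}=-y_{ii}$, so $a=\|2X^*-2C+\Lambda\|_2\le12\kappa$. Lemma 4.1 gives $\psi_{\mathcal Y}(r)\ge r^2/(30\kappa)$.

Since $\tau=\rho/\gamma\le\kappa/\sigma$, Theorem 3.1(I) applies with $t=\lceil64\kappa/\sigma\rceil$, and $t+1\le68\kappa/\sigma$. Hence

$$d(w^k)^2\le(7/8)^{\sigma k/(68\kappa)-1}\,d(w^0)^2 .$$

The result follows from $\varepsilon_{k+1}^2\le d(w^k)^2/(2\sigma)$ and $\sigma\ge1$. $\square$

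### 4.2 A matching lower bound

**Theorem 4.2** Let $n\ge9$ be a multiple of $3$, and let $\kappa=n$. There is a matrix $C$ with entries $\pm1$ such that, for every $\rho>0$ and $\gamma\in(0,2]$, some admissible starting point gives

$$\limsup_{k\to\infty}\varepsilon_k^{1/k}\ge1-\sqrt{8/n}.$$

For Higham's parameters $\gamma=2$ and $\rho=1$, the right side can be replaced by $1-2/n$.

*Proof.* Let $\mathbf 1_j$ be the $j\times j$ matrix of ones, and put

$$C=(2I_3-\mathbf 1_3)\otimes\mathbf 1_{n/3},\qquad Q=\tfrac3n\big(I_3-\tfrac13\mathbf 1_3\big)\otimes\mathbf 1_{n/3}.$$

Then $Q$ is an orthogonal projector of rank $2$ with diagonal entries $2/n$, and $C=\frac{2n}3Q-\frac13\mathbf 1_n$. The optimality conditions hold with

$$X^*=\tfrac n2Q,\qquad\Lambda^*=\tfrac n3I,\qquad S^*=\tfrac n3(I-Q)+\tfrac23\mathbf 1_n ,$$

and $S^*$ is positive definite on $\ker Q$.

Work in the plane spanned by $Q$ and $I$. Let $f_1$ and $f_2$ be unit vectors along $Q$ and $Q-\frac2nI$, and let $\mathcal P_1,\mathcal P_2$ be the orthogonal projections onto them. Then $\langle f_1,f_2\rangle^2=1-2/n$. Put $\alpha=\rho/(1+\rho)$. For $u^k$ in this plane, suppose that

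$$\rho(Z^k-X^*)=\alpha\mathcal P_2u^k,\qquad y^k-y^*=\alpha\mathcal P_2u^k-u^k.\tag{17}$$

Then $C+y^k+\rho Z^k=(1+\rho)X^*-S^*+s^k$ with $s^k=(2\alpha\mathcal P_2-I)u^k$. If $s^k$ is small, it follows that $\rho(X^{k+1}-X^*)=\alpha\mathcal P_1s^k$. Substitution in (13) shows that (17) holds at $k+1$ with

$$u^{k+1}=u^k+\sigma(X^{k+1}-Z^k)=(I-\gamma\alpha\mathcal M)u^k,\qquad\mathcal M=\mathcal P_1+\mathcal P_2-2\alpha\mathcal P_1\mathcal P_2 .$$

If $u^0$ is small, then all $s^k$ remain small by (6) and (14). In orthonormal coordinates of the plane,

$$\mathcal M=(f_1\ f_2)\begin{pmatrix}1&-2\alpha\langle f_1,f_2\rangle\\0&1\end{pmatrix}(f_1\ f_2)^\top ,$$

so $\det\mathcal M=2/n$. Thus $\gamma\alpha\mathcal M$ has an eigenvalue $\zeta$ with $0<|\zeta|\le\sqrt{8/n}$.

Take a small $u^0\ne0$ in the real span of the real and imaginary parts of an eigenvector for $\zeta$. The starting point (17) is admissible, because $y^*_{ii}=-n/3$ and the column bounds hold strictly at the solution. Moreover,

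$$\sigma(\varepsilon_k+\varepsilon_{k+1})\ge\|u^{k+1}-u^k\|\ge c|1-\zeta|^k$$

for some $c>0$. For $\gamma=2$ and $\rho=1$, we have $\gamma\alpha=1$ and $\operatorname{tr}\mathcal M=1+2/n$, so we can take $\zeta=2/n$. $\square$

## 5. Calibration with prescribed entries

### 5.1 Chordal graphs

A graph is chordal if it has no induced cycle of length at least four. A chordal graph has at most $n$ maximal cliques, and they can be arranged in a tree so that the cliques containing any given vertex form a subtree [17].

Let $\lambda>0$ be the least eigenvalue of the prescribed principal submatrices on the maximal cliques. The next lemma is a quantitative form of the nondegeneracy studied by Qi [7].

**Lemma 5.1** If $\Gamma$ is chordal, the hypothesis of Lemma 4.1 holds with $\beta=4n^3/\lambda^2$.

*Proof.* Let $\Omega\in\mathbb S_\Gamma$, and let $v_i^\top$ be the rows of $V$. They are unit vectors. For a maximal clique $q$, let $V_q$ and $\Omega_q$ be the corresponding rows and principal submatrix. Put $\Sigma_q=\frac12V_q^\dagger\Omega_q(V_q^\dagger)^\top$. Since $V_qV_q^\top\succeq\lambda I$,

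$$2v_i^\top\Sigma_qv_j=\Omega_{ij}\quad(i,j\in q),\qquad\|\Sigma_q\|_2\le\|\Omega\|/(2\lambda).$$

We define skew-symmetric matrices $R_q$ along the tree, starting with $R_q=0$ at a root. Let $q'$ be a child of $q$. Let $\Pi$ project onto $\operatorname{span}\{v_i:i\in q\cap q'\}$, and put $B=\Sigma_q-\Sigma_{q'}$. Then $\Pi B\Pi=0$. Setting $R_{q'}=R_q+B\Pi-\Pi B$ gives

$$(\Sigma_{q'}+R_{q'})\Pi=(\Sigma_q+R_q)\Pi,\qquad\|R_{q'}-R_q\|_2=\|(I-\Pi)B\Pi\|_2\le\|\Omega\|/\lambda .$$

By the subtree property, $u_i=(\Sigma_q+R_q)v_i$ does not depend on the clique $q\ni i$. Also $\|u_i\|\le n\|\Omega\|/\lambda$, and $u_i^\top v_j+v_i^\top u_j=\Omega_{ij}$ on the diagonal and on $\Gamma$. If $U$ has rows $u_i^\top$, then

$$\|\Omega\|^2=2\langle U,\Omega V\rangle\le2n^{3/2}\lambda^{-1}\|\Omega\|\,\|\Omega V\|.\qquad\square$$

**Theorem 5.1** Let $\Gamma$ be chordal, and fix $\rho>0$ and $\gamma\in(0,2]$. Then (13) converges linearly from every starting point. For $0<\varepsilon<1$, it reaches $\varepsilon_k\le\varepsilon$ within

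$$\operatorname{poly}\big(n,\lambda^{-1},\|C\|,\|Z^0\|,\|y^0\|\big)\cdot\log(2/\varepsilon)$$

iterations, where the polynomial depends only on $\rho$ and $\gamma$.

*Proof.* We have $\|X^*\|\le n$ and $\Lambda^*V=2(C-X^*)V$. Lemma 5.1 gives $\|\Lambda^*\|\le2\sqrt{\beta n}\,(\|C\|+n)$. Hence $\|S^*\|$, $\|y^*\|$ and $d(w^0)$ are polynomially bounded.

In Lemma 4.1, $a\le\|S^*\|+\|y-y^*\|$. Therefore

$$\psi(r)\ge\frac{r^2}{2+\beta(\|S^*\|+16n+r)} .$$

By Theorem 3.1(II), $T(r)$ is polynomially bounded, uniformly for $r\le d(w^0)$. Iterate this bound and use $\varepsilon_{k+1}^2\le d(w^k)^2/(2\sigma)$. $\square$

### 5.2 Nonchordal graphs

We build slow instances from their solutions. Choose $X^*\in\mathcal B$ with $X^*\succeq0$, and $S^*\succeq0$ with $S^*X^*=0$. Put $C=X^*-S^*/2$. Then $w^*=(X^*,X^*,y^*)$ is a saddle point with $y^*=-S^*/2$ and $\Lambda^*=0$. Define

$$\mathcal S=\{\Omega\in\mathbb S_\Gamma:\Omega X^*=0\},\qquad\nu(\Omega)=\|(S^*+\Omega)_-\|,\qquad\mathcal L=\{(X^*,X^*,y^*-\Omega):\Omega\in\mathcal S\}.$$

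For $\Omega\in\mathcal S$ and $y=y^*-\Omega$, we have $X=X^*+(S^*+\Omega)_-$, $Z=X^*$ and $SX^*=0$. So (16) gives

$$\varphi(y^*-\Omega)=\tfrac12\nu(\Omega)^2 .\tag{18}$$

Put $\eta_k=\varepsilon_k+\varepsilon_{k+1}$. Below, constants may depend on the instance, $\rho$ and $\gamma$, but not on $k$ or $t$.

**Lemma 5.2** Suppose that $\|\Omega\|^p=\mathcal O(\nu(\Omega))$ for $\Omega\in\mathcal S$ near $0$, where $p\ge2$. Then, uniformly over $k\ge1$ and starting points with $E_0\le1$,

$$\operatorname{dist}_H(w^k,\mathcal L)=\mathcal O(\eta_k),\qquad E_k^{p/2}=\mathcal O(\eta_k).$$

*Proof.* By (6) and (14), $\eta_k$ and $S^{k+1}$ are bounded. By (15),

$$y^k=y^*-\Lambda^k+\mathcal O(\eta_k),\qquad S^{k+1}=S^*+\Lambda^k+\mathcal O(\eta_k).$$

Since $S^{k+1}X^{k+1}=0$, we get $\Lambda^kX^*=\mathcal O(\eta_k)$. Hence $\Lambda^k=\Omega_k+\mathcal O(\eta_k)$ for some bounded $\Omega_k\in\mathcal S$. This proves the first estimate.

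Since $S^{k+1}\succeq0$, we also have $\nu(\Omega_k)=\mathcal O(\eta_k)$. The function $\nu$ is convex with $\nu(0)=0$, so the hypothesis extends to bounded subsets of $\mathcal S$. Thus $\sqrt{E_k}=\mathcal O(\eta_k+\|\Omega_k\|)=\mathcal O(\eta_k^{1/p})$. $\square$

**Lemma 5.3** On a cycle of length $l\ge4$, put $\omega=2\pi/l$ and $X^\circ_{ij}=\cos((i-j)\omega)$.

(I) Some positive definite matrix agrees with $X^\circ$ on the diagonal and the edges.

(II) The symmetric matrices $\Omega$ supported there with $\Omega X^\circ=0$ are the multiples of one matrix $\Omega^\circ$.

(III) In suitable linear coordinates $(a,b,c)\in\mathbb R^{l-4}\times\mathbb R\times\mathbb R$ on $\ker X^\circ$, the quadratic form of $\Omega^\circ$ is $\|a\|^2+2bc$.

*Proof.* (I) Since $\cos2\omega<\cos\omega<1$, there are positive weights $\pi_0,\dots,\pi_{l-1}$ with sum $1$ and $\sum_s\pi_s\cos s\omega=\cos\omega$. The circulant matrix with entries $\sum_s\pi_s\cos(s(i-j)\omega)$ has the required properties.

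(II) $X^\circ$ is the Gram matrix of the vertices $v_i$ of a regular polygon. Up to scaling, the only linear relation among three consecutive vertices is $v_{i-1}+v_{i+1}=2\cos\omega\;v_i$. Each row of $\Omega$ is a multiple of this relation, and symmetry makes the multiples equal. So $\Omega^\circ$ is $2\cos\omega\;I$ minus the adjacency matrix of the cycle.

(III) The eigenvalues of $\Omega^\circ$ are $2\cos\omega-2\cos s\omega$. On $\ker X^\circ$, one is negative and the other $l-3$ are positive. Apply Sylvester's law of inertia. $\square$

We also use Ostrowski's theorem [18]: if $W$ is invertible, each ordered eigenvalue of $W^\top MW$ is the corresponding eigenvalue of $M$ times a factor between the extreme eigenvalues of $W^\top W$.

**Theorem 5.2** If $\Gamma$ is not chordal, there is a strictly feasible instance of (3) with the following property. For every $\rho>0$ and $\gamma\in(0,2]$, some starting point gives $\liminf_{k\to\infty}k\,\eta_k>0$.

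Consequently, (13) converges linearly on all strictly feasible instances with graph $\Gamma$, from all starting points, if and only if $\Gamma$ is chordal.

*Proof.* Choose an induced cycle of length $l\ge4$. Put $X^*=X^\circ\oplus I$ and $b_{ij}=X^*_{ij}$. By Lemma 5.3, the instance is strictly feasible and $\mathcal S$ is the line spanned by $\Omega^\circ\oplus0$, which we again call $\Omega^\circ$.

Let $S^*$ vanish on the range of $X^*$ and have the form $\|a\|^2+c^2$ on its kernel. The form of $S^*+s\Omega^\circ$ is

$$(1+s)\|a\|^2+(c+sb)^2-s^2b^2 .$$

By Ostrowski's theorem, $\nu(s\Omega^\circ)=\Theta(s^2)$ for $|s|\le\frac12$. So Lemma 5.2 applies with $p=2$.

Start at a point $w^0\in\mathcal L$ with $E_0>0$ small. Let $u_k$ be the $H$-projection of $w^k$ onto $\mathcal L$, and put $F_k=\|w^k-u_k\|_H^2$. Let $y'$ be the multiplier component of $2u_k-w^*$. Since $\|u_k-w^*\|_H^2\le E_k$, (18) gives $\varphi(y')\le c_1E_k^2$.

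Apply (4) at $u_k$, whose multiplier is $(y^*+y')/2$. By (6) and (7), for every $t\ge1$,

$$F_{k+t}\le\|w^{k+t}-u_k\|_H^2\le F_k-\sum_{j=1}^t\varepsilon_{k+j}^2+c_1tE_k^2 .\tag{19}$$

The triangle inequality then gives

$$\sqrt{E_{k+t}}\ge\sqrt{E_k}-2\sqrt{F_k+c_1tE_k^2}.\tag{20}$$

By (19) and Lemma 5.2,

$$F_{k+2}\le F_{k+1}+c_1E_k^2\le\mathcal O(\varepsilon_{k+1}^2+\varepsilon_{k+2}^2)+c_1E_k^2 .$$

Combining this with (19) for $t=2$ yields $F_{k+2}\le\theta F_k+c_2E_k^2$, where $\theta<1$ and $c_2$ are independent of $w^0$.

Put $c_3=2c_2/(1-\theta)$. We claim that $F_k\le c_3E_k^2$ for all even $k$. This holds for $k=0$. If it holds for $k$, then (20) gives $E_{k+2}\ge(1-\mathcal O(\sqrt{E_0}))E_k$. For small $E_0$ we conclude that $F_{k+2}\le\frac{1+\theta}2c_3E_k^2\le c_3E_{k+2}^2$, which proves the claim.

By the claim and (20), there is $c_4>0$ such that, for small $E_0$,

$$E_{k+t}\ge E_k/4\qquad\text{whenever $k$ is even and }t\le c_4/E_k .$$

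We may assume $c_4/E_0\ge2$. Let $t>c_4/E_0$ be even, and suppose that $E_t\le c_4/t$. Let $k$ be the first even index with $E_k\le c_4/t$, so that $2\le k\le t$. Then $E_t\ge E_k/4\ge E_{k-2}/16>c_4/(16t)$.

By monotonicity, $\liminf_t tE_t>0$, and Lemma 5.2 gives the first assertion. The second follows from it and Theorem 5.1. $\square$

On every instance, (6) gives $\min_{1\le k\le t}\eta_k^2\le2E_0/t$. Our last result shows that the exponent in this estimate is the best possible one that is independent of $n$. The construction realizes a chain of quadratic inequalities of the type used by Sturm [19], here in the dual of a strictly feasible problem.

**Theorem 5.3** Let $\Gamma$ consist of $L\ge1$ disjoint pentagons. There is a strictly feasible instance of (3) with the following property. For all $\rho>0$ and $\gamma\in(0,2]$ there is $c_0>0$ such that, for every $t\ge1$, some starting point with $E_0\le1$ gives

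$$\min_{1\le k\le t}\eta_k^2\ge c_0\,t^{-1-1/(2^L-1)} .$$

*Proof.* Let $X^*$ be the direct sum of $L$ copies of $X^\circ$ with $l=5$, and prescribe its entries on $\Gamma$. By Lemma 5.3, the instance is strictly feasible and $\mathcal S$ consists of the matrices $\Omega(s)=\bigoplus_js_j\Omega^\circ$.

Use coordinates $(a_j,b_j,c_j)$ on the kernel of the $j$th block, and put $b_0=0$ and $s_{L+1}=0$. Let $S^*$ vanish on the range of $X^*$ and have the form $\sum_j\big(c_j^2+(a_j-b_{j-1})^2\big)$ on its kernel. The form of $S^*+\Omega(s)$ is

$$\sum_{j=1}^L\Big[(c_j+s_jb_j)^2+(1+s_j)\Big(a_j-\frac{b_{j-1}}{1+s_j}\Big)^2+\Big(\frac{s_{j+1}}{1+s_{j+1}}-s_j^2\Big)b_j^2\Big].$$

For $\|s\|\le\frac12$, Ostrowski's theorem gives

$$\nu(\Omega(s))=\Theta\Big(\max_j\Big(s_j^2-\frac{s_{j+1}}{1+s_{j+1}}\Big)_+\Big).$$

Thus $s_j^2\le\mathcal O(\nu)+2|s_{j+1}|$. Descending from $j=L$ gives $\|s\|^p=\mathcal O(\nu)$ with $p=2^L$, so Lemma 5.2 applies.

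Now take $s_1=r$ small and $s_{j+1}=2s_j^2$ for $j<L$. Only the term $j=L$ in the maximum is positive, so $\nu=\mathcal O(r^p)$. Start from $(X^*,X^*,y^*-\Omega(s))$. By (12) and (18), for $k\le t$,

$$\sqrt{E_k}\ge c'r-\mathcal O(\sqrt t\,r^p)$$

with $c'>0$. Choose $r$ to be a small constant times $t^{-1/(2p-2)}$. Then $\sqrt{E_k}\ge c'r/2$ for all $k\le t$, and Lemma 5.2 gives $\eta_k^2\ge c_0t^{-p/(p-1)}$. $\square$

*Remark 5.1* Tanigawa [20] characterized chordal graphs through the singularity degree of semidefinite completion problems. That quantity measures the failure of strict feasibility, so it is zero for all the instances above. Slow trajectories of splitting methods on linear semidefinite programs are studied in [21, 22], and [22] also uses an invariant region around a slow curve.

## 6. Conclusions

Under strong convexity, the nonergodic complexity of the multi-block L-GADMM is governed by the growth of the dual function, up to an additive cost for splitting. For the nearest correlation matrix this gives $\Theta(\sqrt n)$ iterations per digit in the worst case, compared with $\Theta(n)$ for Higham's method. With prescribed entries, chordality is exactly the condition that guarantees linear convergence.

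The explicit bounds of Sections 4 and 5 concern the two-block splitting (13). Theorem 3.1 also covers interval bounds on the entries and the three-block model of [1] when $G\succeq0$ and $P_3\succeq0$, but we have not computed the growth function for those models. We have not tried to optimize the numerical constants.
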